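# Superlinear Convergence of Communication-Efficient Support Detection and Root Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the convergence rate of the CESDAR algorithm of Gong and Yang for distributed $l_0$ penalized least squares, which includes SDAR and hard thresholding pursuit as special cases. Existing analyses give a geometric rate, and hence $O(\log R)$ or $O(\log(\sqrt sR))$ rounds of communication. Here $s$ is the sparsity and $R$ is the ratio of the largest to the smallest nonzero coefficient in magnitude. We show that the error decays factorially. Under mutual coherence $\mu$, the worst-case relative $l_\infty$ error after $k<s$ rounds is $(\Theta(s\mu/k))^k$. Thus $(1+o(1))\log R/\log\log R$ rounds suffice, and no active-set protocol improves the leading constant. For a Gaussian design with $N\gtrsim s\log p$ samples, a fixed signal and $k\lesssim\min\{s,\log p/\log\log p\}$, the corresponding $l_2$ rate is $(\Theta(s\log p/(Nk)))^{k/2}$. If $R$ is polynomial in $p$, the support is then found in $O(\log\log s+\log R/\log\log R)$ rounds. The upper bounds allow for noise and for the surrogate likelihood step.

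## 1. Introduction

Variable selection with many covariates and many observations calls for algorithms that pass over the data only a few times. For the $l_0$ penalty, a successful approach alternates between choosing an active set and solving least squares on it. Foucart (2011) introduced hard thresholding pursuit (HTP) and proved geometric convergence under a restricted isometry condition. Bouchot et al. (2016) and Shen and Li (2017) obtained iteration counts proportional to $s$. Huang et al. (2018) derived support detection and root finding (SDAR) from the optimality conditions of the penalized problem. They showed that it covers the support after $O(\log(\sqrt sR))$ iterations under the sparse Riesz condition, and after $O(\log R)$ iterations under mutual coherence.

When the sample is spread over several machines, the iteration count becomes a communication cost. Gong and Yang (2025) combined SDAR with the surrogate likelihood of Jordan et al. (2019). In each iteration of their CESDAR algorithm, which we call a round, every machine sends vectors of length $p$. They state the same two logarithmic bounds, and stress that the second does not involve $s$.

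However, these analyses do not show that $\log R$ rounds are ever needed. They bound a single iteration and then multiply, as does the recent $l_\infty$ analysis of hard thresholding by Chen et al. (2026). The faster rates known to us, such as the quadratic rate of Zhou et al. (2021), are local and do not bound the time spent finding the support. This raises a question: can one signal make every round as slow as the worst single round?

In this paper, we show that it cannot, for either incoherent or Gaussian designs. A round is slow only if many coefficients lie just below the current detection level. Those coefficients are soon detected, so they cannot delay many rounds. The contraction factors therefore have a bounded *sum*, and their product decays factorially. For Gaussian designs we must also control the false variables in the active set, which are selected from the same data. We show that, after one residual direction is removed from each of them, they behave like a selection from a much smaller Gaussian matrix. We prove matching lower bounds in both settings.

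Section 2 recalls the algorithm and states the basic lemma. Section 3 gives the $l_2$ and $l_\infty$ bounds. Section 4 gives lower bounds for all active-set protocols. Section 5 evaluates the bounds in an example, and Section 6 concludes. All proofs are in Appendix A.

## 2. CESDAR algorithm

We begin with notation. For a vector $v$, let $|v|$ be its vector of absolute values, and let $\|v\|_{2,T}$ be the Euclidean norm of its $T$ largest entries in magnitude. The restriction $v_A$ is padded with zeros when needed. The spectral norm is $\|\cdot\|$, and $X_j$ is the $j$-th column of $X$.

We consider the model
$$y=X\beta^*+\varepsilon,\qquad X\in\mathbb R^{N\times p}.\tag{1}$$
Let $A^*=\operatorname{supp}(\beta^*)$, $s=|A^*|$, $\beta_{\min}=\min_{j\in A^*}|\beta_j^*|$ and $R=\|\beta^*\|_\infty/\beta_{\min}$. Each of $M$ machines holds $n=N/M$ rows $(X^{[m]},y^{[m]})$, and the first is the master. Put $G=X'X/N$ and $G^{[1]}=X^{[1]\prime}X^{[1]}/n$.

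CESDAR weights the coordinates by the diagonals of the local Hessians, and we set these weights to one. This is exact when the columns on each machine have norm $\sqrt n$. For the Gaussian design of Section 3.1, it means using the known unit variances in place of the empirical ones.

Given a set $A$, let $\tilde\beta_A$ and $\hat\beta_A$ be the least squares fits on $A$ from the master's data and from the full data. The surrogate loss is minimized at
$$\beta_A=\tilde\beta_A+(G^{[1]}_{AA})^{-1}X_A'(y-X_A\tilde\beta_A)/N.\tag{2}$$

**Algorithm 1 (CESDAR).** The inputs are an integer $T$ and a step size $\tau\in(0,1]$. Start from $\beta^{(0)}=0$ and $A^{(0)}=\emptyset$. For $k=0,1,\dots$:

1. Compute $r^{(k)}=y-X\beta^{(k)}$ and $d^{(k)}=X'r^{(k)}/N$.
2. Put $z_j^{(k)}=\beta_j^{(k)}$ for $j\in A^{(k)}$, and $z_j^{(k)}=d_j^{(k)}$ otherwise.
3. Give $j$ the score $|z_j^{(k)}|$ if $j\in A^{(k)}$, and $\tau|z_j^{(k)}|$ otherwise. Let $A^{(k+1)}$ consist of $T$ indices with the largest scores, with ties broken by a fixed rule.
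4. Define $\beta^{(k+1)}$ by (2) on $A^{(k+1)}$, and by zero elsewhere.

We index the sets so that $\beta^{(k)}$ is supported on $A^{(k)}$. Once two consecutive active sets agree, the sequence is constant and the algorithm can stop. The case $M=\tau=1$ is SDAR, or HTP.

Two facts will be used repeatedly. First, (2) and the normal equations give
$$\beta_A-\hat\beta_A=H_A(\tilde\beta_A-\hat\beta_A),\qquad H_A=(G^{[1]}_{AA})^{-1}(G^{[1]}-G)_{AA}.\tag{3}$$
Second, if $T\ge s$, the indices $j\in A^*\setminus A^{(k+1)}$ can be matched with distinct indices $i\in A^{(k+1)}\setminus A^*$. Every matched pair satisfies
$$\tau|z_j^{(k)}|\le|z_i^{(k)}|.\tag{4}$$

**Lemma 1.** *Let $a_1,\dots,a_s\ge0$ and $F(x)=\sum_ja_j\mathbf 1\{a_j\le x\}$. Let $\kappa,\vartheta,\eta\ge0$ satisfy $\gamma:=\kappa s+\vartheta<1$, and put $x_*=\eta/(1-\gamma)$. Suppose $k\ge1$ and the nonnegative numbers $x_0,\dots,x_k$ satisfy*
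$$x_{l+1}\le\kappa F(x_l)+\vartheta x_l+\eta,\qquad 0\le l<k.$$
*Then*
$$x_k\le x_*+\Big(\frac{\kappa s}{(1-\gamma)k}+\vartheta\Big)^k(x_0-x_*)_+ .$$

**Remark 2.** In our applications $x_l$ is a detection level, and $F(x_l)$ bounds the mass of the coefficients below it. Using only $F(x)\le sx$ gives the geometric rate $\gamma^k$. The picture of a level that falls as coefficients are found goes back at least to Donoho et al. (2012). Obtaining factorial rates from the arithmetic–geometric mean inequality is familiar for conjugate gradients (Winther, 1980) and quasi-Newton methods (Rodomanov and Nesterov, 2022).

## 3. Theoretical Properties

In this section, we bound the error of each iterate and the number of rounds needed to find $A^*$. Positive constants $c,C,C_0,C'$ depend only on $\tau$.

**Assumption 1.** $1\le s\le T\le p$.

### 3.1 $l_2$ error bounds

**Assumption 2.** The entries of $X$ are independent $N(0,1)$ variables, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma\ge0$. The vector $\beta^*$ is fixed, and $p\ge16$.

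**Assumption 3.** For a sufficiently large $C_0$, we have $N\ge C_0T\log p$. If $M\ge2$, we also have $n\ge C_0MT\log^2p$.

Write $\alpha=(\log p)^{-T}+Cp^{-1/2}$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. With probability at least $1-\alpha$, for all $1\le k\le\log p$,*
$$\|\beta^{(k)}-\beta^*\|_2^2\le q_k^{\,k}\,\|\beta^*\|_2^2+C\sigma^2\frac{T\log p}{N},\tag{5}$$
*where*
$$q_k=\frac CN\Big(\frac{s\log p}{k}+T\log\log p\Big).$$

**Remark 4.** The usual restricted isometry argument gives (5) with $CT\log p/N$ in place of $q_k$. When $T\asymp s$ and $k\lesssim\log p/\log\log p$, Theorem 3 divides this contraction factor by a quantity of order $k$. The same data are used in every round.

**Theorem 5.** *Suppose Assumptions 1–3 hold, $T=s$, and $\beta_{\min}\ge C'\sigma\sqrt{s\log p/N}$ for a sufficiently large $C'$. Let $1\le k_0\le\log p$ satisfy $q_{k_0}^{\,k_0}R^2\le1/2$. With probability at least $1-\alpha$,*
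$$A^{(k)}=A^*\quad\text{for all }k\ge k_0+\lceil\log_2\log(3s)\rceil .$$

**Theorem 6.** *Suppose Assumptions 1–3 hold, $\sigma=0$ and $T=s\le\sqrt p$. Let $1\le k\le\min\{s-1,\ c\log p/\log\log p\}$. There is a fixed $s$-sparse $\beta^*$ with $R\le(CNk/(s\log p))^{k/2}$ such that, with probability at least $1-\alpha$,*
$$A^{(k)}\not\supseteq A^*\qquad\text{and}\qquad\|\beta^{(k)}-\beta^*\|_2^2\ge\Big(\frac{c\,s\log p}{Nk}\Big)^k\|\beta^*\|_2^2 .$$

**Remark 7.** Let $R\to\infty$ with $R\le p^{O(1)}$. For $k=O(\log p/\log\log p)$ we have $q_k=O(1/k)$. Theorem 5 therefore gives
$$(2+o(1))\frac{\log R}{\log\log R}+\log_2\log(3s)$$
rounds. This improves the bound $O(\log s+\log R)$ in both variables. By Theorem 6, the first term is sharp, including the constant 2, when $N\asymp s\log p$, $\log R\le s\le\sqrt p$, and $R\le p^c$ for a small $c$.

### 3.2 $l_\infty$ error bounds

The design is now deterministic. Let $\mu$ and $\mu_1$ be the largest off-diagonal entries of $G$ and $G^{[1]}$ in magnitude. Let $h=\|X'\varepsilon\|_\infty/N$ and $h_1=\|X^{[1]\prime}\varepsilon^{[1]}\|_\infty/n$. Define
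$$\omega=\frac{T\max_{i,j}|G^{[1]}_{ij}-G_{ij}|}{1-T\mu_1},$$
$$\bar\mu=\frac{(1+\omega)\mu}{1-T\mu}+\frac{\omega\mu_1}{1-T\mu_1},\qquad \bar h=\frac{(1+\omega)h}{1-T\mu}+\frac{\omega h_1}{1-T\mu_1}.$$
The number $\omega$ measures the error of the surrogate step, and it vanishes when $M=1$.

**Assumption 4.** The columns on every machine have norm $\sqrt n$, $T\max\{\mu,\mu_1\}<1$, and $\gamma:=(1+1/\tau)s\bar\mu<1$.

For example, both inequalities hold if $\tau\ge1/2$ and $T\max\{\mu,\mu_1\}\le1/8$.

**Theorem 8.** *Suppose Assumptions 1 and 4 hold. For every $k\ge1$,*
$$\|\beta^{(k)}-\beta^*\|_\infty\le\Big(\frac{\gamma}{(1-\gamma)k}\Big)^k\|\beta^*\|_\infty+\frac{(1+1/\tau)\bar h}{1-\gamma}.\tag{6}$$
*If the last term is at most $\zeta\beta_{\min}$ for some $0\le\zeta<1$, then*
$$A^{(k)}\supseteq A^*\quad\text{whenever}\quad\Big(\frac{(1-\gamma)k}{\gamma}\Big)^k>\frac R{1-\zeta}.\tag{7}$$

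**Remark 9.** For fixed $\gamma$ and $\zeta$, condition (7) holds after $(1+o(1))\log R/\log\log R$ rounds, whatever the value of $s$. Under the condition $T\mu\le1/4$ of Huang et al. (2018), SDAR satisfies
$$\|\beta^{(k)}-\beta^*\|_\infty\le(2/k)^k\|\beta^*\|_\infty+8h .$$
This replaces their geometric rate with no additional assumption.

## 4. Extension

We next ask whether another rule for choosing active sets could save more rounds.

An *active-set protocol of width $Q$* is first told $X^{[m]\prime}y^{[m]}$ and $\|y^{[m]}\|_2$ for every $m$. In round $l$ it uses its information so far, and possibly randomness, to choose a set $A^{(l)}$ of at most $Q$ indices. It is then told $X^{[m]\prime}X^{[m]}_{A^{(l)}}$ for every $m$. Its estimate after $k$ rounds is supported on $A^{(1)}\cup\dots\cup A^{(k)}$.

Such a protocol knows the local losses and the full local gradients at every vector supported on the indices it has chosen. The class includes CESDAR, its variant ECESDAR, HTP, iterative hard thresholding and orthogonal matching pursuit.

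**Theorem 10.** *Let $1\le k<s$, $p\ge s+10kQs$ and $n\ge p$. Consider either of the following settings.*

*(i) The mutual coherence is $\mu\in(0,1/(4s)]$, and $\varrho=2\mu\lfloor s/(k+1)\rfloor$.*

*(ii) All eigenvalues of $G$ lie in $[1-2\varrho,1+2\varrho]$, where $0<\varrho\le1/4$.*

*For every active-set protocol of width $Q$ there is a noiseless instance in that setting with the following properties. All machines have the same Gram matrix, with unit diagonal. The signal has at most $s$ nonzero entries, and $R\le\varrho^{-k}$. With probability at least $0.9$, some index of $A^*$ is not chosen in the first $k$ rounds, so that the $l_\infty$ error is at least $\varrho^k\|\beta^*\|_\infty$.*

**Remark 11.** Take $\tau=1$, $T=s$ and $\omega=0$. The lower bound in (i) and the noiseless upper bound (6) on the relative error are
$$\Big(2\mu\Big\lfloor\frac s{k+1}\Big\rfloor\Big)^k\qquad\text{and}\qquad\Big(\frac{2s\mu}{(1-3s\mu)k}\Big)^k .$$
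Their $k$-th roots are asymptotically equal when $s\mu\to0$, $k\to\infty$ and $k=o(s)$. For fixed $s\mu\le1/4$, $s\ge\log R$ and large enough $p$, the optimal worst-case number of rounds is $(1+o(1))\log R/\log\log R$, and CESDAR attains it.

Part (ii) shows that, for $k<s$, no such protocol beats a geometric rate under the sparse Riesz condition alone. In particular, Theorem 3 cannot be deduced from a restricted isometry constant.

## 5. Numerical Example

We evaluate the bounds for noiseless SDAR with $T=s=120$ and $\mu=1/960$. The geometric factor in Huang et al. (2018) and Gong and Yang (2025) is then $\gamma_\mu\approx0.428$, whereas (6) gives $(0.4/k)^k$. The entries of Table 1 are computed from the formulas and are not simulations. In each column, our upper and lower bounds differ by at most one round.

**Table 1.** Rounds needed to cover the support in the worst case.

| $R$ | $20$ | $10^3$ | $10^6$ | $10^{12}$ |
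|---|---|---|---|---|
| Geometric bound $\lceil\log_{1/\gamma_\mu}R\rceil$ | 4 | 9 | 17 | 33 |
| Sufficient, by Theorem 8 | 2 | 4 | 6 | 9 |
| Necessary, by Theorem 10 | 2 | 3 | 5 | 8 |

## 6. Concluding Remarks

We have shown that support detection and root finding speeds up while it is still searching for the support. Its rate is factorial for incoherent and for Gaussian designs, and under coherence its number of rounds is asymptotically optimal among active-set protocols.

Some questions remain open. The Gaussian results concern a fixed signal, and we do not know whether they hold for all signals simultaneously. We also do not know whether the terms $T\log\log p$ in Theorem 3 and $\log_2\log(3s)$ in Theorem 5 can be removed. The instances of Theorem 10 have $n\ge p$, and that theorem does not cover methods that evaluate gradients at dense vectors.

## Appendix A

**Proof of Lemma 1.** Put $w_l=(x_l-x_*)_+$ and $b_j=(a_j-x_*)_+$. We have $a_j\le x_*+b_j$, and $a_j\le x_l$ implies $b_j\le w_l$. Since $\gamma x_*+\eta=x_*$,
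$$w_{l+1}\le\kappa\sum_jb_j\mathbf 1\{b_j\le w_l\}+\vartheta w_l\le\gamma w_l .$$
We may assume $w_k>0$, so that all earlier $w_l$ are positive.

Fix $j$, and let $l'$ be the last $l<k$ with $b_j\le w_l$, if there is one. For $l\le l'$ we have $b_j/w_l\le w_{l'}/w_l\le\gamma^{l'-l}$. Hence
$$\sum_{l<k}\frac{w_{l+1}}{w_l}\le\kappa\sum_j\sum_{l<k}\frac{b_j}{w_l}\mathbf 1\{b_j\le w_l\}+k\vartheta\le\frac{\kappa s}{1-\gamma}+k\vartheta .$$
The product of these $k$ ratios is $w_k/w_0$. The arithmetic–geometric mean inequality completes the proof. ∎

**Notation for the Gaussian design.** We treat the noise as a column that is never selected. Write $\varepsilon=\sigma X_0$, with $X_0$ standard Gaussian and independent of $X$. Put $\bar X=(X_0,X)$ and $E=\bar X'\bar X/N-I$.

For any $A$ with $|A|\le T$, define $\beta$ by (2), and define $r,d,z$ as in Algorithm 1. Put
$$v=(\sigma,\beta^*-\beta),\qquad u=(\sigma,\beta^*_{A^*\setminus A}),\qquad\rho=\|u\|_2 .$$
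Thus $r=\bar Xv$ and $v=u+v_A$. For $1\le j\le p$ let
$$f_j=|(Ev)_j|+|d_j|\mathbf 1\{j\in A\}.$$
Since $d_j=v_j+(Ev)_j$, the difference $z_j-\beta_j^*$ equals $(Ev)_j$ off $A$ and $(Ev)_j-d_j$ on $A$. Therefore
$$|z_j-\beta_j^*|\le f_j,\qquad|d_j|\le|\beta_j^*|+f_j .\tag{A.1}$$
When $A=A^{(k)}$ we write $v^{(k)}$, $f^{(k)}$ and $\rho_k$.

Let $L=\lceil\log p\rceil$. For a large absolute constant $C_1\ge6$, put
$$\lambda=C_1\sqrt{\frac{\log p}N},\qquad\delta=\lambda\sqrt T,\qquad\delta_1=\delta\sqrt M,\qquad\delta_0=C_1\sqrt{\frac{T\log L}N}.$$
Assumption 3 gives $\delta_0\le\delta\le\tau/100$. When $M\ge2$, it also gives $\delta_1\sqrt M\le1/100$ and $32\delta_1^2\le\delta_0$.

We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). If $Z$ is an $N\times m$ standard Gaussian matrix, $x\ge0$ and $m+x\le N$, then
$$P\big(\|Z'Z/N-I\|>C\sqrt{(m+x)/N}\big)\le2e^{-x}.\tag{A.2}$$
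Let $\Omega_1$ be the event that all principal submatrices of $E$ of order at most $4T$ have norm at most $\delta$, and that the same holds for the master's data with $\delta_1$. By (A.2) and a union bound, $P(\Omega_1)\ge1-C/p$.

**Lemma A.1.** *On $\Omega_1$, every $A$ with $|A|\le T$ satisfies*
$$\|v_A\|_2\le3\delta\rho,\qquad\|v\|_2\le1.1\rho,\qquad\|d_A\|_2\le\delta_0\rho,\qquad\rho/2\le\|r\|_2/\sqrt N\le2\rho .$$
*Moreover, $\rho_k\le2\rho_l$ whenever $l\le k$.*

*Proof.* We have $\hat\beta_A-\beta_A^*=G_{AA}^{-1}(Eu)_A$, which has norm at most $2\delta\rho$. Likewise $\|\tilde\beta_A-\beta_A^*\|_2\le2\delta_1\rho$.

If $M=1$, then $H_A=0$. Otherwise $\|H_A\|\le4\delta_1$, and (3) gives $\|\beta_A-\hat\beta_A\|_2\le16\delta_1^2\rho$. In both cases $\|\beta_A-\hat\beta_A\|_2\le\delta_0\rho/2$. The four bounds follow from $d_A=G_{AA}(\hat\beta_A-\beta_A)$, $\|v\|_2^2=\rho^2+\|v_A\|_2^2$ and $r=\bar Xv$.

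These bounds give $\|f\|_{2,T}\le3\delta\rho$. By (4) and (A.1), each matched pair satisfies $|\beta_j^*|\le f_j^{(k)}+f_i^{(k)}/\tau$. Hence
$$\rho_{k+1}^2\le\sigma^2+(6\delta/\tau)^2\rho_k^2\le\sigma^2+\rho_k^2/4 .$$
Since $\sigma\le\rho_l$, induction on $k\ge l$ gives $\rho_k^2\le\frac43\rho_l^2$. ∎

The next lemma is the main probabilistic step. Conditioning on the past of an iteration is a classical device (Bolthausen, 2014; Joseph and Barron, 2014). Tropp and Gilbert (2007) use the independence of the null columns, those outside $A^*$, as long as none is selected. Here null columns may be selected and refitted in every round.

**Lemma A.2.** *On an event $\Omega_2$ of probability at least $1-L^{-T}-CL/p$, there are a set $U\supseteq A^*$, unit vectors $\xi_0,\dots,\xi_{L-1}$ and a decomposition*
$$X_j=W_j+c_j\xi_{l(j)},\qquad j\in U\cup\{0\},$$
*with the following properties.*

*(a) $c_j=0$ on $A^*\cup\{0\}$, and $|c_j|\le\lambda\sqrt N$ for all $j$.*

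*(b) All principal submatrices of $W'W/N-I$ of order at most $4T$ have norm at most $\delta_0$.*

*(c) Suppose $k<L$ and $r^{(0)},\dots,r^{(k)}$ are nonzero. Then $\xi_k=r^{(k)}/\|r^{(k)}\|_2$, and every $j\in A^{(k+1)}\setminus A^*$ lies in $U$ and has $l(j)\le k$.*

*(d) In the situation of (c), suppose also that $T\le\sqrt p$ and $p$ is sufficiently large. Then every $j\in A^{(k+1)}$ satisfies $|z_j^{(k)}|\ge\tau\sqrt{\log p}\,\|r^{(k)}\|_2/(2N)$.*

*Proof.* If $p-s<16TL^2$, take $U=\{1,\dots,p\}$, $W=\bar X$, $c_j=0$ and $l(j)=0$, and let the $\xi_l$ be the normalized residuals. Then (b) follows from the union bound in Step 3, and (d) does not arise. Otherwise put $\pi=8TL/(p-s)\le1/(2L)$, and let $\nu$ be the standard Gaussian measure on $\mathbb R^N$.

*Step 1: exposing columns.* We run an auxiliary copy of the algorithm that may select only indices in $A^*$ and null indices that have been *exposed*. If fewer than $T$ indices are available, it takes them all.

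Initially we reveal $X_0$ and $X_{A^*}$, and set $\mathcal C_0=\mathbb R^N$. At step $l=0,\dots,L-1$, let $\xi_l$ be the normalized residual of the copy, or a fixed unit vector if that residual is zero. Put
$$\mathcal H_l=\{x:|x'\xi_l|>t_l\},\qquad\mathcal D_l=\mathcal C_l\cap\mathcal H_l,\qquad\mathcal C_{l+1}=\mathcal C_l\setminus\mathcal D_l,$$
where $t_l$ is the smallest number for which $\nu(\mathcal D_l)=\pi$. It exists by continuity, because $\nu(\mathcal C_l)=1-l\pi\ge1/2$. We expose and reveal all null columns lying in $\mathcal D_l$, and set $l(j)=l$ for them. The copy then chooses its next active set. Let $U$ consist of $A^*$ and all exposed indices.

Each $\xi_l$ is a function of what was revealed before step $l$. By induction, given this history, the unexposed columns are independent with law $\nu(\cdot\mid\mathcal C_l)$. Each is exposed at step $l$ with the nonrandom probability $\pi/(1-l\pi)$. The number exposed at step $l$ is therefore binomial with parameters $p-s$ and $\pi$, and has mean $8TL$. By Chernoff's inequality, all $L$ counts lie in $[T,16TL]$ except with probability $2Le^{-TL}\le2L/p$.

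On this event, while the residual is nonzero, at least $T$ newly exposed columns have larger scores than every unexposed column. The copy therefore coincides with Algorithm 1, which proves (c).

Since $\mathcal H_l\subseteq\mathcal D_0\cup\dots\cup\mathcal D_l$, we have
$$\nu(\mathcal H_l)\le L\pi .\tag{A.3}$$
If $T\le\sqrt p$ and $p$ is large, then $L\pi\le p^{-1/3}$, which forces $t_l\ge\frac12\sqrt{\log p}$. Every selected index has score at least $\tau t_l\|r^{(l)}\|_2/N$. This proves (d).

*Step 2: removing one direction.* Let $g_1,\dots,g_p$ be additional independent $N(0,1)$ variables. For $j$ exposed at step $l$, put
$$c_j=X_j'\xi_l-g_j,\qquad W_j=X_j-c_j\xi_l .$$
On $A^*\cup\{0\}$ put $c_j=0$ and $W_j=X_j$.

Because $\nu(\cdot\mid\mathcal C_l)\le2\nu$, a union bound shows that, except with probability $C/p$, every exposed $j$ has $|X_j'\xi_{l(j)}|\le3\sqrt{\log p}$ and $|g_j|\le3\sqrt{\log p}$. This proves (a).

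Condition on the history and on the set of indices exposed at step $l$. The corresponding columns are independent with law $\nu(\cdot\mid\mathcal D_l)$. By (A.3), this law is at most $L\,\nu(\cdot\mid\mathcal H_l)$. If $X_j$ had law $\nu(\cdot\mid\mathcal H_l)$, then $W_j$ would be exactly standard Gaussian, since $\mathcal H_l$ constrains only the component along $\xi_l$. Hence the conditional law of $W_j$ is at most $L\nu$.

*Step 3: the union bound.* Reserve $16TL$ slots for each step. Fill them with that step's vectors $W_j$ in order of index, discard any overflow, and fill empty slots with fresh Gaussian vectors. Add $s+1$ initial slots for $X_0$ and $X_{A^*}$.

Given the earlier slots, each slot has law at most $L\nu$. By successive conditioning, any fixed $4T$ slots have joint law at most $L^{4T}\nu^{\otimes4T}$. There are at most $18TL^2$ slots, and so at most $(13L^2)^{4T}$ choices of $4T$ of them. Apply (A.2) with $x$ a large multiple of $T\log L$. The probability that some choice violates the bound $\delta_0$ is at most $2(13L^3)^{4T}e^{-x}\le L^{-T}$. There is no overflow on the event of Step 1, so (b) follows. ∎

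**Lemma A.3.** *On $\Omega_1\cap\Omega_2$, for every $k<L$ with $\rho_k>0$ there is a vector $e^{(k)}\ge0$, indexed by $U$, such that $\|e^{(k)}\|_{2,T}\le3\delta_0\rho_k$ and*
$$f_j^{(k)}\le\begin{cases}|\beta_j^*|/4+e_j^{(k)},&j\in A^*,\\ 3\lambda\rho_k+e_j^{(k)},&j\in U\setminus A^*.\end{cases}$$

*Proof.* We use induction on $k$, with empty sums when $k=0$. By Lemma A.1, all residuals up to step $k$ are nonzero. Write $v=v^{(k)}$.

By Lemma A.2(c), every null index in $A^{(k)}$ has $l(j)<k$. Thus
$$r^{(k)}=Wv+\sum_{l<k}b_l\xi_l,\qquad b_l=\sum_{j\in A^{(k)}\setminus A^*,\ l(j)=l}c_jv_j .$$
Here $\sum_l|b_l|\le\lambda\sqrt{NT}\,\|v_{A^{(k)}}\|_2\le3\delta^2\sqrt N\rho_k$. Put $w_l=|b_l|/\|r^{(l)}\|_2$. Lemma A.1 gives
$$\sum_{l<k}w_l\rho_l\le6\delta^2\rho_k\le\frac{\rho_k}{10},\qquad\sum_{l<k}w_l\le\frac15 .\tag{A.4}$$

For $j\in U$, take the inner product of $r^{(k)}$ with $X_j/N$ and subtract $v_j$. This yields
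$$(Ev)_j=\big((W'W/N-I)v\big)_j+\frac{c_j\,\xi_{l(j)}'Wv}{N}+\sum_{l<k}\frac{b_l}{\|r^{(l)}\|_2}\,d_j^{(l)} .\tag{A.5}$$
The middle term vanishes on $A^*$, and is at most $2\lambda\rho_k$ in magnitude elsewhere. By (A.1) and the induction hypothesis, $|d_j^{(l)}|$ is at most $\frac54|\beta_j^*|+e_j^{(l)}$ on $A^*$, and at most $3\lambda\rho_l+e_j^{(l)}$ on $U\setminus A^*$.

Define, on $U$,
$$e^{(k)}=|(W'W/N-I)v|+|d^{(k)}_{A^{(k)}}|+\sum_{l<k}w_le^{(l)} .$$
Both bounds on $f_j^{(k)}$ now follow from (A.4) and (A.5). Finally, $v$ has at most $2T+1$ nonzero entries. Lemma A.2(b), Lemma A.1 and (A.4) therefore give
$$\|e^{(k)}\|_{2,T}\le(1.1+1+0.3)\delta_0\rho_k\le3\delta_0\rho_k .\qquad∎$$

**Proof of Theorem 3.** Work on $\Omega_1\cap\Omega_2$, and let $k<L$ with $\rho_k>0$. By (4), (A.1) and Lemma A.3, every matched pair satisfies
$$\tfrac34\tau|\beta_j^*|\le3\lambda\rho_k+e_j^{(k)}+e_i^{(k)} .$$
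So each $j\in A^*\setminus A^{(k+1)}$ satisfies at least one of
$$|\beta_j^*|\le\frac{8\lambda\rho_k}{\tau},\qquad|\beta_j^*|\le\frac{8(e_j^{(k)}+e_i^{(k)})}{3\tau}.$$
The coefficients of the second kind have Euclidean norm at most $16\delta_0\rho_k/\tau$.

Put $\kappa=64\lambda^2/\tau^2$, $\vartheta=256\delta_0^2/\tau^2$, $a_j=(\beta_j^*)^2$ for $j\in A^*$, and $x_k=\kappa\rho_k^2$. We have shown that
$$x_{k+1}\le\kappa F(x_k)+\vartheta x_k+\kappa\sigma^2 .$$
This also holds when $\rho_k=0$, because then $\rho_{k+1}=0$. Here $\gamma=\kappa s+\vartheta\le320\delta^2/\tau^2\le1/2$ and $\rho_0^2=\sigma^2+\|\beta^*\|_2^2$. For $1\le k\le L$, Lemma 1 gives
$$\rho_k^2-\sigma^2\le(2\kappa s/k+\vartheta)^k\|\beta^*\|_2^2+2\gamma\sigma^2 .$$
By Lemma A.1, $\|\beta^{(k)}-\beta^*\|_2^2\le\rho_k^2-\sigma^2+9\delta^2\rho_k^2$. Since $\log L\le2\log\log p$, this proves (5). ∎

**Proof of Theorem 5.** We first show that the errors are small on small sets of coordinates when $A$ is close to $A^*$. Fix $A$ with $|A|=s$ and $\rho>0$, and let $m=|A^*\setminus A|$. The vector $w=\bar Xu\sim N(0,\rho^2I)$ is independent of $X_A$.

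By (3), $z_A-\beta_A^*=P_Aw$ for a matrix $P_A$ depending only on $X_A$. On $\Omega_1$,
$$\|P_A\|\le\frac{2(1+\|H_A\|)}{\sqrt N}+\frac{2\|H_A\|}{\sqrt n}\le\frac3{\sqrt N}.$$

Given $(X_A,w)$, the residual $r$ is fixed, and the vector $(d_j)_{j\notin A}$ is Gaussian. Its mean has entries $\beta_j^*\,w'r/(N\rho^2)$, and its covariance is at most $\|r\|_2^2N^{-2}I$. On $\Omega_1$ we have $\|r\|_2^2\le4N\rho^2$ and
$$w'r/(N\rho^2)=1+u'Ev/\rho^2\in[3/4,5/4].$$

Let $e_j=|(P_Aw)_j|$ on $A$. Off $A$, let $e_j$ be the absolute deviation of $d_j$ from its conditional mean. On $\Omega_1$ we then have $|z_j-\beta_j^*|\le|\beta_j^*|/4+e_j$ for all $j$. For a fixed set $J$, the chi-square tail bound, applied conditionally to each of the two parts, gives
$$P\big(\Omega_1\cap\{\|e_J\|_2^2>C(|J|+x)\rho^2/N\}\big)\le2e^{-x}.$$
There are at most $p^{2m+|J|}$ pairs $(A,J)$ with given $m$ and $|J|$. Take $x=2(2m+|J|+1)\log p$. Outside an event of probability $C/p$, for all such $A$ and all nonempty $J$,
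$$\|e_J\|_2^2\le C(m+|J|)\frac{\log p}N\rho^2 .\tag{A.6}$$
When $\rho=0$ we can take $e=0$.

Let $m_k=|A^*\setminus A^{(k)}|$ and $x_k=(\rho_k^2-\sigma^2)/(s\beta_{\min}^2)$, so that $m_k\le sx_k$. For $k\ge1$, apply (A.6) with $A=A^{(k)}$ and with $J$ the symmetric difference of $A^*$ and $A^{(k+1)}$, which has size $2m_{k+1}$. By (4), each matched pair satisfies $\frac34\tau|\beta_j^*|\le e_j+e_i$. Therefore
$$x_{k+1}\le C\frac{s\log p}N(x_k+x_{k+1})\Big(x_k+\frac{\sigma^2}{s\beta_{\min}^2}\Big)\le\frac18(x_k+x_{k+1})\Big(x_k+\frac1s\Big),$$
provided $C_0$ and $C'$ are large.

If $x_k=0$, this forces $x_{k+1}=0$. If $0<x_k\le1$, then $x_k\ge1/s$, and the inequality gives $x_{k+1}\le x_k^2/3$.

Theorem 3 and $\|\beta^*\|_2^2\le sR^2\beta_{\min}^2$ give $x_{k_0}\le1$. Hence $x_{k_0+t}\le3^{1-2^t}$. For $2^t\ge\log(3s)$ this is less than $1/s$, so $m_{k_0+t}=0$. Since $T=s$, the active set equals $A^*$. ∎

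**Proof of Theorem 6.** Taking $c$ small ensures that $p$ is large enough for Lemma A.2(d). Put
$$b=\Big\lfloor\frac s{k+1}\Big\rfloor\ge\frac s{4k},\qquad q=\frac\tau{15}\sqrt{\frac{b\log p}N}\le\frac12 .$$
Take disjoint blocks $B_0,\dots,B_k$ of size $b$, and set $\beta_j^*=q^l$ on $B_l$. Give the value $q^k$ to $s-(k+1)b\le k$ further coordinates. Then $R=q^{-k}$ and $\|\beta^*\|_2^2\le2b$.

Work on $\Omega_1\cap\Omega_2$. We show by induction that $|B_l\setminus A^{(l)}|\ge b/2$ for $l\le k$. This is clear for $l=0$. If it holds for some $l<k$, then $\rho_l\ge q^l\sqrt{b/2}$.

By Lemmas A.1 and A.2(d), every $j\in A^{(l+1)}$ satisfies
$$|z_j^{(l)}|\ge t:=\frac\tau4\sqrt{\frac{\log p}N}\,\rho_l .$$
For $j\in B_{l+1}$, Lemma A.3 gives $|z_j^{(l)}|\le\frac54q^{l+1}+e_j^{(l)}\le t/2+e_j^{(l)}$. Consequently
$$|B_{l+1}\cap A^{(l+1)}|\le\frac{(3\delta_0\rho_l)^2}{(t/2)^2}\le Cs\frac{\log\log p}{\log p}\le\frac s{8k}\le\frac b2,$$
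when $c$ is small. This completes the induction.

It follows that $A^{(k)}\not\supseteq A^*$ and
$$\|\beta^{(k)}-\beta^*\|_2^2\ge q^{2k}b/2\ge q^{2k}\|\beta^*\|_2^2/4 .$$
Substituting the value of $q$ gives the stated bounds. ∎

**Proof of Theorem 8.** Let $A=A^{(k)}$ and $m=\|\beta^*_{A^*\setminus A}\|_1$. In the maximum row sum norm, the matrices $G_{AA}^{-1}$, $(G^{[1]}_{AA})^{-1}$ and $H_A$ are bounded by $1/(1-T\mu)$, $1/(1-T\mu_1)$ and $\omega$. Therefore
$$\|\hat\beta_A-\beta_A^*\|_\infty\le\frac{\mu m+h}{1-T\mu},\qquad\|\tilde\beta_A-\beta_A^*\|_\infty\le\frac{\mu_1m+h_1}{1-T\mu_1}.$$
By (3), $\|\beta_A^{(k)}-\beta_A^*\|_\infty\le\bar\mu m+\bar h$. For $j\notin A$,
$$|d_j^{(k)}-\beta_j^*|\le\mu m+h+T\mu(\bar\mu m+\bar h)\le\bar\mu m+\bar h .$$
Thus $\|z^{(k)}-\beta^*\|_\infty\le\bar\mu m+\bar h$.

Put $x_0=\|\beta^*\|_\infty$ and $x_{k+1}=(1+1/\tau)\|z^{(k)}-\beta^*\|_\infty$. By (4), every $j\in A^*\setminus A^{(k)}$ has $|\beta_j^*|\le x_k$. With $a_j=|\beta_j^*|$, this means $m\le F(x_k)$. Hence
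$$x_{k+1}\le(1+1/\tau)\bar\mu F(x_k)+\eta,\qquad\eta=(1+1/\tau)\bar h .$$
Lemma 1 with $\vartheta=0$ shows that $x_k\le D_k$, where $D_k$ is the right side of (6).

Off $A^{(k)}$ the error is at most $x_k\le D_k$. On $A^{(k)}$ it is at most $\bar\mu sx_k+\bar h\le\gamma D_k+\eta\le D_k$. This proves (6). Under the conditions of (7) we have $x_k\le D_k<\beta_{\min}$, so no index of $A^*$ is missed. ∎

**Proof of Theorem 10.** Choose disjoint blocks $B_0,\dots,B_k\subseteq\{1,\dots,p\}$ of size $b$ uniformly at random. Let $\Lambda_{ij}=1$ when $i$ and $j$ lie in consecutive blocks, and $\Lambda_{ij}=0$ otherwise. Then $\|\Lambda\|\le2b$.

In case (i), take
$$b=\Big\lfloor\frac s{k+1}\Big\rfloor,\qquad G=(1-\mu)I+\mu\mathbf 1\mathbf 1'-2\mu\Lambda,\qquad q=\frac{2\mu b}{1-\mu}.$$
In case (ii), take $b=1$, $q=\varrho$ and $G=I-q\Lambda$.

In both cases $\varrho\le q<1/2$, and $G$ is positive definite with unit diagonal. In case (i) its off-diagonal entries are $\pm\mu$. In case (ii) its eigenvalues lie in $[1-2\varrho,1+2\varrho]$. Give every machine the design $\sqrt n\,G^{1/2}$, padded with zero rows.

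Define $\theta_{k+1}=0$, $\theta_k=1$, and $\theta_{l-1}=\theta_l/q-\theta_{l+1}$ for $l=k,\dots,1$. Backward induction gives $\theta_l\le\theta_{l-1}\le\theta_l/q$. Set $\beta_j^*=\theta_l$ on $B_l$, and zero elsewhere. Then $R=\|\beta^*\|_\infty=\theta_0\le\varrho^{-k}$.

By the recursion, $G\beta^*$ takes one fixed value on $B_0$ and one fixed value on all other coordinates. Also $\beta^{*\prime}G\beta^*$ does not depend on the positions of the blocks. The initial information therefore depends only on $B_0$.

Consider a simulated run in which round $l$ is answered as follows. For $j\in B_0\cup\dots\cup B_{l-1}$ we return the true $j$-th column of $G$, which depends only on $B_0,\dots,B_l$. For any other $j$ we return the column that $G$ would have if $j$ lay in no block. Extend the protocol arbitrarily to answers that cannot occur in a real run.

In this run, $A^{(l)}$ depends only on the protocol's randomness and on $B_0,\dots,B_{l-1}$. Given these, $B_l\cup\dots\cup B_k$ is a uniformly random subset of the remaining indices, of size at most $s$. It meets $A^{(l)}$ with probability at most $Qs/(p-s)$.

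With probability at least $1-kQs/(p-s)\ge0.9$, this happens for no $l\le k$. In that case all simulated answers are correct, so the real run coincides with the simulated one, and no index of $B_k$ is chosen. The error on $B_k$ is then $1\ge\varrho^k\|\beta^*\|_\infty$. Averaging over the positions of the blocks yields a fixed instance with the same guarantee. ∎
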